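\documentclass{article}
\usepackage[letterpaper, margin=0.8in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\fhat}{\hat{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Metric-Fair Derandomization with Group Fairness in Every Draw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
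\maketitle

\begin{abstract}
A derandomization replaces a stochastic classifier $f$ by a deterministic classifier $\fhat$ that is sampled once. The metric-fair derandomization of Wu, Chen, and Liu trades individual fairness against the accuracy of aggregate acceptance rates, and they asked whether group fairness can be preserved as well. We show that when the groups are known, the loss in individual fairness need not depend on the dimension or the population size. Take any metric with a locality-sensitive hash family, and any $m$ groups that give mass at most $\kappa$ to each ball of radius $r$. We sample an unbiased $\fhat$ whose fairness parameter exceeds that of $f$ by $O(\log(2m)/r)$, and which in \emph{every} draw matches all $m$ rates to within $O(\sqrt{m}\,\kappa)$. For Euclidean metrics the loss is $O(\sqrt{\log(2m)}/r)$. All three bounds are optimal. The result extends to any metric on which fair derandomization can reduce the variance by a constant factor. On the high-dimensional sphere, a second construction preserves the rates of polynomially many groups \emph{exactly}, with constant average loss.
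\end{abstract}

\section{Introduction}
A stochastic classifier $f: X \to [0,1]$ accepts an individual $x$ with probability $f(x)$. Such classifiers are often trained to meet constraints on the acceptance rates of several groups, as in demographic parity or equalized odds \cite{HPS16,ABD18}. Suppose we must deploy a deterministic classifier $\fhat: X \to \{0,1\}$ instead. Two properties should survive. Similar individuals should rarely receive different decisions \cite{DHP12}. Also, the rate constraints should hold for the one classifier that is deployed, and not only on average over classifiers that might have been.

Cotter, Gupta, and Narasimhan \cite{CGN19} approximate the rates by giving individuals pairwise-independent thresholds, which sacrifices the first property. Wu, Chen, and Liu \cite{WCL22} share each threshold across a bucket of a locality-sensitive hash (LSH). This recovers individual fairness, but the buckets are large and the rates fluctuate. On the sphere or the Boolean cube, their variance can be a constant. They close by asking how derandomization can respect protected attributes.

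A natural attempt is to cut $X$ at random into cells of radius $r$ and to balance the cells against one another. However, known partitions of this kind separate two points at distance $\delta$ with probability of order $\sqrt n\,\delta/r$ in $\ell_2^n$, $n\delta/r$ in $\ell_1^n$, and $(\log N)\delta/r$ in an $N$-point metric, and these orders are optimal \cite{CCG98,Bar96}. We obtain the accuracy that such a partition would give, at a price that involves neither $n$ nor $N$.

\subsection{Our Contributions}
Suppose there are $m$ groups, none of which has more than a $\kappa$ fraction of its mass in one ball of radius $r$.
\begin{enumerate}
\item We give an unbiased derandomization for every LSHable metric, in which every classifier preserves every rate to within $O(\sqrt m\,\kappa)$. Fairness parameters $(\alpha,\beta)$ become $(\alpha+O(\log(2m)/r),\beta)$ on all pairs. For Euclidean metrics the logarithm is replaced by its square root (Theorem~\ref{thm:main}). On high-dimensional data $\kappa$ can be exponentially small at a constant radius.

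\item We show that the error and both fairness losses are optimal up to constant factors. We also show that exponentially small error at constant loss is impossible for a procedure that does not know the groups (Section~\ref{sec:versus}).

\item On the sphere $\Sph$ we preserve all rates exactly, with average loss $O(\sqrt{1+\log m/\log n})$ for $m \le 2^{n^{1/3}}$. This is again optimal, and it is a constant for polynomially many groups. For groups of bounded density, the same loss is attainable on all pairs if a very small variance is allowed (Theorem~\ref{thm:sphere}).

\item We characterize the metrics on which a guarantee like the first is possible. It suffices that a fair derandomization can halve the variance of a random threshold on each single well-spread distribution, and this is also necessary (Theorem~\ref{thm:weak}).
\end{enumerate}

Each of our two requirements has been studied separately. Dvoretzky, Wald, and Wolfowitz \cite{DWW51} remove randomization while preserving finitely many atomless integrals, without regard to a metric. Cohort selection \cite{DI19} and smoothed post-processing \cite{SSM23} combine aggregate constraints with fairness of the acceptance \emph{probabilities}, which still lets near-identical individuals receive opposite decisions.

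Several of our tools are standard. Balancing by linear dependencies goes back to Beck and Fiala \cite{BF81}, and its unbiased form is the flight phase of the cube method \cite{DT04}. Our last rounding step combines Spencer's theorem \cite{Spe85} with the halving argument of \cite{LSV86}; see \cite{AB24} for a closely related statement. Partitions that isolate dense balls are familiar from data-dependent hashing \cite{ANN18,KNT21}, and weight doubling is used as in \cite{Cla95}. The walk in Section~\ref{sec:sphere} draws on \cite{LM15} and on diffusion rounding \cite{ABG20,EN19}. Our contribution is to arrange the balancing so that \emph{each} individual is decided after a constant expected number of coarse rounds.

\subsection{Preliminaries}
Let $(X,d)$ be a metric space with closed balls $B(z,r)$. A \emph{derandomization} of $f$ is a probability distribution over classifiers $\fhat: X\to\{0,1\}$.\footnote{We allow infinite support. On a convex domain, finite support forces an additive loss in fairness \cite{WCL22}.} It is \emph{unbiased} if $\E \fhat(x)=f(x)$ for every $x$. The metric is \emph{LSHable} if some random function $h$ on $X$ has $\Pr[h(x)\ne h(x')]=d(x,x')$ for all pairs \cite{Cha02}. The normalized Hamming, angular, and Jaccard distances are examples.

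\paragraph{Group rates:}
A \emph{group} is a probability distribution on $X$, such as the law of the features given a protected attribute and a true label. Groups may overlap arbitrarily, and $\fhat$ sees only the features. For groups $\calD_1,\dots,\calD_m$ we write
\[
\err(\fhat,\calD_i):=\Big|\E_{x\sim\calD_i}[\fhat(x)-f(x)]\Big|
\qquad\text{and}\qquad
\kappa(r):=\max_i\,\sup_{z\in X}\,\calD_i(B(z,r)).
\]
If $f$ equalizes the rates of two groups, then $\fhat$ does so up to the sum of their errors. For an unbiased derandomization, $\E[\err(\fhat,\calD)^2]$ is the aggregate variance of \cite{WCL22}.

\paragraph{Individual fairness:}
Following \cite{WCL22}, $f$ is \emph{$(\alpha,\beta,d)$-fair} if $|f(x)-f(x')|\le\alpha\, d(x,x')+\beta$ for all pairs. A derandomization is $(\alpha,\beta,d)$-fair if $\Pr[\fhat(x)\ne\fhat(x')]$ obeys the same bound.

\begin{definition}[Fairness loss]
A derandomization of $f$ has \emph{loss} $\lambda$ if, for all $x,x'\in X$,
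\[
\Pr[\fhat(x)\ne\fhat(x')]\le|f(x)-f(x')|+\lambda\, d(x,x').
\]
\end{definition}
Thus loss $\lambda$ turns $(\alpha,\beta,d)$-fairness into $(\alpha+\lambda,\beta,d)$-fairness. Implied constants are universal unless stated otherwise.

\section{Group Fairness Versus Metric Fairness}\label{sec:versus}
We first identify what can be hoped for. Throughout this section $f\equiv 1/2$.

\subsection{Independent Thresholds}
Suppose that each bucket of an LSH receives its own pairwise-independent uniform threshold, as in \cite{WCL22}. To shrink the buckets, concatenate $\ell$ independent hashes. The loss is then $\ell/2$, and the variance on a group $\calD$ equals
\[
\frac14\E_{x,x'\sim\calD}\big[(1-d(x,x'))^\ell\big].
\]
If the average distance is $1/2$, this is at least $2^{-\ell-2}$ by Jensen's inequality. So the loss must grow as the target error falls, however well spread the data are.

\subsection{An Error Floor}
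A fair derandomization usually treats a tight cluster as a unit. The classical Hadamard example therefore limits its accuracy, even when single points have negligible mass.

\begin{proposition}[Error floor]\label{prop:floor}
Let $m\ge3$, $0<\kappa\le1/m$, $\lambda\ge1$, and $r<1$. There is a finite LSHable metric space with $m$ groups, having $\kappa(r)\le\kappa$ and arbitrarily small point masses, on which every derandomization with loss $\lambda$ has $\max_i\err(\fhat,\calD_i)\ge\sqrt m\,\kappa/32$ with positive probability.
\end{proposition}

\subsection{A Lower Bound on the Fairness Loss}
Groups can also force the classifier to oscillate. We allow the fairness parameter to vary between individuals, for later use.

\begin{proposition}[Balancing many groups costs fairness]\label{prop:lower}
Let $X$ be $\{\pm1\}^n$ with the normalized Hamming metric, or $\Sph$ with the Euclidean metric, where $n\ge3$. Let $\mu$ be uniform on $X$, let $k\ge1$, and let $m\le\binom{n+k}{k}$ be the dimension of the space of polynomial functions of degree at most $k$ on $X$. There are $m$ groups of density at most $2$ with the following property. Suppose a derandomization satisfies
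\[
\E[\err(\fhat,\calD_i)^2]\le(8m)^{-2}\ \text{ for all } i,
\qquad
\Pr[\fhat(x)\ne\fhat(x')]\le\Lambda(x)\,d(x,x')+\tfrac1{10}\ \text{ for all } x,x'.
\]
Then $\E_\mu\Lambda\ge k/5$ on the cube, and $\E_\mu\Lambda\ge\sqrt k/15$ on the sphere.
\end{proposition}

\begin{corollary}[Necessary loss]\label{cor:lower}
Fix $C>0$. For all sufficiently large $m$ and all $0<r\le1/100$, guaranteeing error at most $C\sqrt m\,\kappa(r)$ on $m$ groups requires loss $\Omega(\log m/r)$ in some finite LSHable space, and loss $\Omega(\sqrt{\log m}/r)$ in some finite Euclidean space.
\end{corollary}

The proofs are in Appendices~\ref{app:floor} and~\ref{app:lower}. Proposition~\ref{prop:lower} also explains why the groups must be known. Taking $k$ of order $\alpha^2$ shows that any $(\alpha,\frac1{10},d)$-fair derandomization on the sphere, with $\alpha\ge1$, has mean squared error at least $n^{-O(\alpha^2)}$ on some group of density at most $2$.

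\section{Group-Fair Derandomization via Balanced Hashing}\label{sec:main}
We now match these lower bounds. The groups are supported on a finite set $V\subseteq X$ of size $N$, such as a pool of applicants or a whole discrete feature space. Fairness and unbiasedness hold on all of $X$, including points outside $V$. Only the running time depends on $N$.

\begin{theorem}[Group fairness in every draw]\label{thm:main}
Let $d$ be LSHable, let $f$ be any stochastic classifier, let $\calD_1,\dots,\calD_m$ be supported on $V$, and let $0<r\le1$. There is an unbiased derandomization of $f$ with the following properties.
\begin{itemize}
\item (Individual fairness) Its loss is $O(\log(2m)/r)$.
\item (Group fairness) With probability one, $\err(\fhat,\calD_i)=O(\sqrt m\,\kappa(r))$ for all $i$.
\end{itemize}
If instead $X\subseteq\RR^n$ has the Euclidean metric, the same holds with loss $O(\sqrt{\log(2m)}/r)$.

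Suppose the groups are subsets $G_1,\dots,G_m\subseteq V$, and each point lies in at most $s$ of them. Then the second property can be replaced by
\[
\Big|\sum_{x\in G_i}\big(\fhat(x)-f(x)\big)\Big|\le 3s\,\max_z|V\cap B(z,r)|\qquad\text{for all } i.
\]
\end{theorem}

\begin{example}
Take $m$ subsets of $\{\pm1\}^n$, each containing at least one percent of the cube, and let $r=1/4$. Hoeffding's inequality gives $\kappa(r)\le100e^{-n/8}$. So every draw has error $O(\sqrt m\,e^{-n/8})$, and the loss is $O(\log 2m)$. For fixed $m$, independent thresholds need loss $\Omega(n)$ to reach this accuracy even in mean square.
\end{example}

The idea is as follows. Hash $X$ into fairly large cells. Linear algebra lets us fix the thresholds of all but $m$ cells without changing any rate. Now hash those $m$ cells again and repeat, setting aside any cell that fits in a ball of radius $r$. An individual risks separation from their neighbors once for each round in which they remain undecided. The danger is that the same individuals are always left undecided, and we prevent this by reweighting.

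\subsection{Splitting the Feature Space}
\begin{definition}[Splitter]
Let $\rho:X^2\to[0,\infty)$. An \emph{$(\eta,r,\rho)$-splitter} takes a finitely supported distribution $\nu$ and returns a random finite partition of $X$. It separates each pair $x,x'$ with probability at most $\rho(x,x')$. Each cell is always either \emph{narrow}, meaning contained in a ball of radius $r$, or \emph{light}, meaning of $\nu$-mass at most $\eta$.
\end{definition}

\begin{lemma}[Splitters from hashing]\label{lem:splitter}
Let $0<\eta\le1/2$ and $0<r\le1$. There is an $(\eta,r,\lambda d)$-splitter with $\lambda=O(\log(1/\eta)/r)$ if $d$ is LSHable, and with $\lambda=O(\sqrt{\log(1/\eta)}/r)$ if $d$ is Euclidean.
\end{lemma}

The splitter hashes once and then cuts a single ball out of each heavy bucket. See Appendix~\ref{app:splitter}.

\subsection{Preservation of Group Rates}
It is convenient to replace thresholds by abstract \emph{seeds} from a finite set $\Omega$. Giving seed $\omega$ to $x\in V$ contributes a vector $a(x,\omega)\in\RR^m$ to the rates. For $C\subseteq X$, put $a(C,\omega):=\sum_{x\in C\cap V}a(x,\omega)$.

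A \emph{state} is a finite partition of $X$ with a distribution $q_C$ on $\Omega$ for each cell $C$. We write $q(x)$ for the distribution of the cell containing $x$. A cell is \emph{settled} if $q_C$ is a point mass. The \emph{total} of the state is
\[
\sum_C\sum_{\omega}q_C(\omega)\,a(C,\omega)\in\RR^m .
\]
When a cell is cut, its pieces inherit its distribution, so the total is unchanged. A random change of state is \emph{unbiased} if it preserves every $q(x)$ in expectation.

\begin{lemma}[Balancing]\label{lem:balance}
Given any collection of cells of a state, there is an unbiased change of their distributions that preserves the total and leaves at most $m$ of them unsettled.
\end{lemma}
\begin{proof}
Suppose $m+1$ of the cells are unsettled. Pick two seeds $\omega_C\ne\omega'_C$ in the support of each. There are coefficients $c_C$, not all zero, with $\sum_C c_C(a(C,\omega_C)-a(C,\omega'_C))=0$. Moving mass $zc_C$ from $\omega'_C$ to $\omega_C$ in each cell preserves the total. The feasible values of $z$ form a compact interval with $0$ in its interior. Choose one of its endpoints at random so that $\E z=0$. At least one support shrinks and none grows, so repeating this step terminates.
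\end{proof}

The cells left at the very end are handled by discrepancy theory, as shown in Appendix~\ref{app:last}.

\begin{lemma}[Settling the last cells]\label{lem:last}
Suppose a state has at most $m$ unsettled cells, each with $\|a(C,\omega)-a(C,\omega')\|_\infty\le b$ for all $\omega,\omega'$. There is an unbiased change that settles all cells, cuts none, and always moves the total by $O(\sqrt m\,b)$ in the $\ell_\infty$ norm. If the hypothesis holds in the $\ell_1$ norm, the bound can be taken to be $3b$.
\end{lemma}

\subsection{Preservation of Metric Fairness}
The next proposition is the main step. It removes all randomness outside $m$ small balls without introducing any error.

\begin{proposition}[Exact rounding outside $m$ balls]\label{prop:core}
Suppose $X$ has a $(\frac1{4m},r,\rho)$-splitter. Every state has an unbiased random refinement with the same total and at most $m$ unsettled cells, all of them narrow. Cells that were already settled are untouched. Two points $x,x'$ in the same unsettled cell are separated with probability at most $20\rho(x,x')$.
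\end{proposition}

\begin{proof}
Each unsettled cell is either \emph{active} or \emph{parked}, and initially all are active. Let $T:=\lceil6\log_2(2N)\rceil$. While some active cell meets $V$, perform the following round.
\begin{enumerate}
\item Run trials $t=1,\dots,T$ in order, each on a fresh copy of the current state. Trial $t$ produces a set $A_t$ as follows. Let $\nu_t$ be the distribution on $V$ proportional to the weights $2^{|\{t'<t\,:\,x\in A_{t'}\}|}$. Run the splitter on $\nu_t$, and cut the active cells by the resulting partition $\calQ_t$. Park the pieces that lie in narrow cells of $\calQ_t$. Apply Lemma~\ref{lem:balance} to the other pieces, and let $A_t$ be the union of those left unsettled.
\item Define $p(x):=\frac1T|\{t:x\in A_t\}|$ for $x\in X$. Independently draw $t^*\in\{1,\dots,T\}$ and $\theta\in[\frac12,\frac34]$, both uniformly. Adopt the state of trial $t^*$.
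\item Cut each cell inside $A_{t^*}$ into the part where $p>\theta$ and the part where $p\le\theta$. Settle the first part by drawing a seed from its distribution. The second part stays active.
\end{enumerate}

\emph{Bias and total.} Each trial is unbiased given the earlier trials, and $t^*$ is independent of all of them. Step 3 is also unbiased, so the round is unbiased.

Every trial preserves the total. Step 3 does too, provided the parts it settles miss $V$. To check this, note that $A_t$ consists of at most $m$ pieces of light cells, so $\nu_t(A_t)\le1/4$. The sum of the weights therefore grows by a factor of at most $5/4$ per trial. For every $x\in V$,
\[
2^{Tp(x)}\le N(5/4)^T\le 2^{T/6}\,2^{T/3}=2^{T/2}.
\]
Hence $p\le1/2\le\theta$ on $V$.

\emph{Progress.} Fix any $x\in X$ that is active at the start of the round. Given the trials and $\theta$, it stays active with probability $p(x)\one\{p(x)\le\theta\}\le3/4$. So $x$ is active after $j$ rounds with probability at most $(3/4)^j$. In particular, the loop ends almost surely, after $O(\log 2N)$ rounds in expectation.

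\emph{Separation.} Suppose $x,x'$ begin a round in the same active cell. Given the past, $\calQ_t$ separates them with probability at most $\rho(x,x')$. When it does not, either both lie in $A_t$ or neither does. Thus $\calQ_{t^*}$ separates them with probability at most $\rho(x,x')$, and $\E|p(x)-p(x')|\le\rho(x,x')$. Since $\theta$ has density $4$, step 3 separates them with probability at most $4\rho(x,x')$. Only active cells are ever cut, so the overall probability of separation is at most
\[
\sum_{j\ge0}(3/4)^j\cdot5\rho(x,x')=20\rho(x,x').
\]

When the loop ends, the remaining active cells miss $V$, and we settle them by drawing their seeds. We then apply Lemma~\ref{lem:balance} to the parked cells, which are narrow. Neither operation cuts a cell or changes the total. Each $q(x)$ is a bounded martingale throughout, so the whole procedure is unbiased.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
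The values of $f$ on $V$ divide $(0,1]$ into at most $N+1$ intervals $(v,v']$. These are the seeds. For $\omega=(v,v']$ set $a(x,\omega)_i:=\calD_i(x)\one\{f(x)\ge v'\}$. Start with the single cell $X$, giving each seed probability equal to its length. The total is then the vector of rates of $f$.

Apply Proposition~\ref{prop:core} with the splitter of Lemma~\ref{lem:splitter}, and then Lemma~\ref{lem:last} with $b=\kappa(r)$. Draw one uniform $U\in(0,1]$. If $x$ has seed $(v,v']$, put
\[
\tau(x):=v+U(v'-v),\qquad \fhat(x):=\one\{f(x)\ge\tau(x)\}.
\]
The rates of $\fhat$ equal the final total, which gives group fairness. Each $\tau(x)$ is uniform, so $\fhat$ is unbiased. If $\fhat(x)\ne\fhat(x')$, then either the two points were separated or $\tau(x)$ lies between $f(x)$ and $f(x')$. This has probability at most $20\rho(x,x')+|f(x)-f(x')|$.

For the last claim, replace $\calD_i(x)$ by $\one\{x\in G_i\}$ and use the $\ell_1$ case of Lemma~\ref{lem:last} with $b=s\max_z|V\cap B(z,r)|$.
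\end{proof}

\subsection{Running Time}
For an LSHable metric, sampling $\fhat$ takes an expected $\mathrm{poly}(N,m,1/r)$ arithmetic operations, distance evaluations, and calls to the hash family. Here we use the algorithm of \cite{LM15} for Spencer's theorem. To classify a new point, we look it up in the stored partitions and replay the rounds. There are $O(\log^2 2N)$ such partitions in expectation.

\section{Exact Group Fairness in High Dimension}\label{sec:sphere}
The Euclidean example in Corollary~\ref{cor:lower} has dimension about $\log m$. In higher dimension, a smaller loss is possible. Let $X=\Sph$ have the Euclidean metric and the uniform measure $\mu$.

\begin{theorem}[Derandomization on the sphere]\label{thm:sphere}
Let $n\ge5$, $1\le k\le n$, and $m\le\frac1{16}\binom{n+k-2}{k}$. Let $f$ be measurable, and let $\calD_1,\dots,\calD_m$ have densities with respect to $\mu$. Each of the following is achieved by an unbiased derandomization of $f$.
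\begin{enumerate}
\item[(a)] (Exact rates) Almost surely, $\err(\fhat,\calD_i)=0$ for all $i$. For some $\Lambda$ with $\E_\mu\Lambda=O(\sqrt k)$,
\[
\Pr[\fhat(x)\ne\fhat(x')]\le|f(x)-f(x')|+\Lambda(x)\,d(x,x')\qquad\text{for all }x,x'.
\]
\item[(b)] (Uniform loss) The loss is $75\sqrt k$, and $\E[\err(\fhat,\calD_i)^2]\le2M^2e^{-n/(64k)}$ whenever $\calD_i$ has density at most $M$.
\end{enumerate}
\end{theorem}

For large $n$ and $n<m\le2^{n^{1/3}}$, we may take $k=O(\log m/\log n)$. Proposition~\ref{prop:lower}, with degree $\lfloor\log m/\log(n+1)\rfloor$, then shows that the loss $\Theta(\sqrt{\log m/\log n})$ is optimal in both parts. The two parts cannot be merged. If $f\equiv1/2$ and one group is uniform on a cap of diameter $\epsilon$, exactness separates two of its members with probability $1/2$, so $\sup\Lambda\ge1/(2\epsilon)$.

For $f\equiv1/2$, part (a) is a ham sandwich theorem. Stone and Tukey \cite{ST42} bisect this many measures with a polynomial of degree $k$, which may change sign $2k$ times along a great circle. In part (a), the expected number of sign changes along equally spaced points of a random great circle is $O(\sqrt k)$.

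\begin{proof}[Proof sketch]
Start from $u=f$ and repeatedly add $\pm u(1-u)\xi$, where $\xi$ is a random spherical harmonic chosen so that no rate changes. This imposes only $m$ linear conditions on a space of dimension at least $16m$, so most points are driven to $0$ or $1$ at a constant rate. The loss at $x$ is controlled by the values of $u(x)(1-u(x))$, summed over time. For (a), we slowly raise the degree to finish the remaining points. For (b), we move the slow points without regard to the rates; by concentration of measure there are very few of them. The full proof is in Appendix~\ref{app:sphere}.
\end{proof}

\section{Structural Results for Group-Fair Derandomization}

\subsection{Weak Derandomization and Optimal Accuracy}
A single random threshold applied to $f\equiv1/2$ has variance $1/4$. We show that on any metric, the ability to halve this variance already yields the accuracy of Theorem~\ref{thm:main}.

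\begin{theorem}[Weak derandomization implies optimal accuracy]\label{thm:weak}
Let $(X,d)$ be any metric space, and fix $0<\kappa_0\le1/10$. Suppose that for every finitely supported $\nu$ giving mass at most $\kappa_0$ to each ball of radius $r/2$, the classifier $1/2$ has a $(\lambda_0,\beta_0,d)$-fair derandomization with $\E[\err(\fhat,\nu)^2]\le1/8$.

Then for every $f$ and all finitely supported $\calD_1,\dots,\calD_m$, there is an unbiased derandomization whose errors are always $O(\sqrt m\,\kappa(r))$, and
\[
\Pr[\fhat(x)\ne\fhat(x')]\le|f(x)-f(x')|+O\Big(\frac{\log 2m}{\kappa_0}\Big)\Big(\big(\lambda_0+\tfrac1r\big)\,d(x,x')+\beta_0\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:weak}. Conversely, take $m=1$ and let $\kappa_0$ be a small universal constant. The conclusion then implies the hypothesis at twice the radius, with parameters $O(\lambda_0+1/r)$ and $O(\beta_0)$. Up to these changes, the two properties are equivalent on every metric space.

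\subsection{Exact Counts}
A decision maker may need the number accepted from each group to be correct up to a few individuals, even when $V$ contains dense clusters. Iterating Proposition~\ref{prop:core} achieves this. The additional loss at each scale falls on at most $m$ balls.

\begin{corollary}[Counts within $3s$]\label{cor:counts}
Let $d$ be LSHable and $0<r\le1$. Let $G_1,\dots,G_m\subseteq V$, with each point in at most $s$ groups. Choose $J\ge0$ so that balls of radius $2^{-J}r$ contain at most one point of $V$. There is an unbiased derandomization of $f$ that always has $|\sum_{x\in G_i}(\fhat(x)-f(x))|\le3s$ for all $i$, and
\[
\Pr[\fhat(x)\ne\fhat(x')]\le|f(x)-f(x')|+O\Big(\frac{\log 2m}{r}\Big)(1+\epsilon(x))\,d(x,x').
\]
Here $\epsilon\ge0$ satisfies $\E_\nu\epsilon\le2m\sum_{j=0}^{J-1}2^j\sup_z\nu(B(z,2^{-j}r))$ for every finitely supported $\nu$.
\end{corollary}
\begin{proof}
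In the proof of Theorem~\ref{thm:main}, apply Proposition~\ref{prop:core} successively at radii $2^{-j}r$ for $j=0,\dots,J$. Then use the $\ell_1$ case of Lemma~\ref{lem:last} with $b=s$. Let $W_j$ be the unsettled region after stage $j$. It lies in $m$ balls of radius $2^{-j}r$. Stage $j+1$ can separate $x$ from $x'$ only if $x\in W_j$, and then does so with probability $O(2^{j+1}\log(2m)/r)\,d(x,x')$. Take $\epsilon(x):=\sum_{j<J}2^{j+1}\Pr[x\in W_j]$.
\end{proof}

\section{Discussion}

\paragraph{Other randomized models}
Proposition~\ref{prop:core} and Lemma~\ref{lem:last} make no use of the fact that seeds are thresholds. A seed can be a member of a finite ensemble with any number of labels, and $a(x,\omega)$ can record any $m$ bounded losses. Each individual is then served by a member drawn with the original ensemble weights. Close individuals usually get the same member, and the $m$ aggregate losses are preserved up to the same error in every draw.

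\paragraph{Knowledge of the groups}
Our guarantees concern the distributions given to the procedure. Theorem~\ref{thm:sphere} in particular assumes that integrals against them can be computed exactly. If $V$ is a sample, the fairness guarantee of Theorem~\ref{thm:main} still covers unseen individuals, but the rates preserved are the empirical ones.

\paragraph{Future work: rates from samples}
We have not determined how many samples are needed to preserve population rates at the optimal loss. It would also be interesting to find the optimal loss for each individual data distribution, as Theorem~\ref{thm:sphere} does for the sphere.

\newpage
\appendix
\section{Omitted Proofs}

\subsection{The Error Floor}\label{app:floor}
\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $M=2^\ell$ be the largest power of two with $M\le m-1$, so that $M\ge m/2$. Let $b\ge1/\kappa$ be a large integer. For each $z\in\{\pm1\}^\ell$, take a cluster of $b$ points at mutual distance $1/(4\lambda)$. Add $b$ further points, and let all other distances be $1$. This metric is LSHable: use the identity with probability $1/(4\lambda)$, and otherwise collapse each cluster.

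Let $\calD_0$ be uniform on the added points. For $S\subseteq\{1,\dots,\ell\}$, let $\calU_S$ be uniform on the clusters with $\prod_{j\in S}z_j=1$. Set $\calD_S:=p\,\calU_S+(1-p)\calD_0$, where $p:=\kappa M/2\le1/2$. Repeat groups to make $m$ in all. Each cluster has mass at most $\kappa$ and each point has mass at most $1/b$. Hence $\kappa(r)\le\kappa$.

Let $F(z)$ be the mean of $2\fhat-1$ on cluster $z$, and let $F_S$ be the Fourier coefficients of $F$. Two points of a cluster receive different decisions with probability at most $1/4$, so $\E F(z)^2\ge1/2$. By Parseval's identity, $\sum_SF_S^2\ge1/2$ with positive probability. Fix such a draw, and let $\epsilon$ be its largest error.

The mean of $2\fhat-1$ under $\calU_S$ has absolute value at most $4\epsilon/p$. It equals $F_\emptyset$ if $S=\emptyset$, and $F_\emptyset+F_S$ otherwise. So $|F_S|\le8\epsilon/p$ for every $S$, and $64M\epsilon^2/p^2\ge1/2$. This gives $\epsilon\ge\kappa\sqrt M/(16\sqrt2)\ge\kappa\sqrt m/32$.
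\end{proof}

\subsection{Lower Bounds on the Fairness Loss}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $Y_1\equiv1,Y_2,\dots,Y_m$ be an orthonormal basis in $L_2(\mu)$ of the polynomials of degree at most $k$. By symmetry $\sum_iY_i^2\equiv m$, so $|Y_i|\le\sqrt m$. Let $\calD_1:=\mu$, and for $i\ge2$ let $\calD_i$ have density $1+Y_i/\sqrt m$.

Put $F:=2\fhat-1$. For every $i$,
\[
|\langle F,Y_i\rangle|\le2\sqrt m\,\big(\err(\fhat,\calD_i)+\err(\fhat,\calD_1)\big).
\]
Hence $\E\langle F,Y_i\rangle^2\le1/(4m)$. The part of $F$ of degree at most $k$ therefore has expected squared norm at most $1/4$.

Let $\gamma:=1-1/(k+1)$ and draw $x\sim\mu$. On the cube, obtain $x'$ by flipping each bit with probability $(1-\gamma)/2$. On the sphere, draw $x'$ from the Poisson kernel of the unit ball at $\gamma x$. Both Markov operators multiply the component of degree $j$ by $\gamma^j$. Since $\gamma^{k+1}\le1/e$, we get $\E[F(x)F(x')]\le\frac14+\frac3{4e}<\frac35$. Thus $\Pr[\fhat(x)\ne\fhat(x')]>1/5$.

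Given $x$, the mean of $d(x,x')$ is $1/(2k+2)$ on the cube. On the sphere, $\E[d(x,x')^2\mid x]=2-2\gamma$, so the mean is at most $\sqrt{2/(k+1)}$. The fairness assumption gives $\E[\Lambda(x)d(x,x')]\ge1/10$, and both bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
It suffices to treat $r=1/100$. Indeed, multiplying the metric by $100r\le1$ divides the necessary loss by $100r$. It also preserves LSHability, since the hash can be mixed with a constant function. Below, groups are repeated to make $m$ in all.

On the cube, take $n=\lfloor10\log_2m\rfloor$ and $k=\lfloor n/100\rfloor$. Proposition~\ref{prop:lower} uses $\sum_{j\le k}\binom nj\le2^{0.09n}\le m$ groups. Hoeffding's inequality gives $\kappa(r)\le2e^{-0.48n}=O(m^{-6})$. For large $m$ the permitted error is below $1/(8m)$, so the loss is at least $k/5$.

On the sphere, take $n=k=\lfloor\log_4m\rfloor$, which uses at most $4^n\le m$ groups. Push these forward under a nearest-point map to a finite $(1/n)$-net. A cap of Euclidean radius $1/50$ has measure at most $50^{1-n}$, so $\kappa(r)=O(m^{-2})$ on the net. Again the permitted error is below $1/(8m)$. A derandomization on the net with loss $\lambda\le\sqrt n$ pulls back to the sphere with the same errors, and with disagreement probability at most $\lambda d(x,x')+2/\sqrt n$. For large $n$, Proposition~\ref{prop:lower} gives $\lambda\ge\sqrt n/15$.
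\end{proof}

\subsection{Splitters from Hashing}\label{app:splitter}
\begin{proof}[Proof of Lemma~\ref{lem:splitter}]
We first find a random function $h$ such that
\[
\Pr[h(x)\ne h(x')]\le L\,d(x,x')\ \text{ always},
\qquad
\Pr[h(x)=h(x')]\le\eta^2/2\ \text{ if } d(x,x')>r/2.
\]
For an LSHable metric, concatenate $L=\lceil(2/r)\ln(2/\eta^2)\rceil$ independent hashes.

For a Euclidean metric we follow \cite{AI06}. Let $\ell=\lceil4\ln(2/\eta^2)\rceil$, and let $G$ be an $\ell\times n$ matrix of independent $\mathcal N(0,1/\ell)$ entries. For $v\ne0$ we have $\E\|Gv\|\le\|v\|$, and the chi-squared tail bound gives $\Pr[\|Gv\|\le\|v\|/2]\le e^{-\ell/4}$. By \cite{CCG98}, $\RR^\ell$ has a random partition into sets of diameter at most $r/4$ that separates $y,y'$ with probability $O(\sqrt\ell\,\|y-y'\|/r)$. Let $h(x)$ be the cell of $Gx$. This gives $L=O(\sqrt\ell/r)$.

Given $\nu$, resample $h$ until
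\[
\Pr_{x,x'\sim\nu}\big[h(x)=h(x'),\ d(x,x')>r/2\big]\le\eta^2 .
\]
By Markov's inequality each attempt succeeds with probability at least $1/2$. So the conditioning at most doubles the probability of separating any pair.

If a bucket $C$ has $\nu(C)>\eta$, averaging gives $z\in C$ with $\nu(C\setminus B(z,r/2))\le\eta^2/\nu(C)<\eta$. Draw $R$ uniformly from $[r/2,r]$, and cut $C$ into the narrow cell $C\cap B(z,R)$ and a light remainder. This separates $x,x'\in C$ with probability at most $2d(x,x')/r$. Finally, merge all buckets of $\nu$-mass zero into one cell, so that the partition is finite. We obtain $\lambda=2L+2/r$.
\end{proof}

\subsection{Settling the Last Cells}\label{app:last}
\begin{proof}[Proof of Lemma~\ref{lem:last}]
We use two classical facts. Any finite list of vectors $v_j\in\RR^m$ has signs with $\|\sum_j\pm v_j\|_\infty\le K$, where $K=O(\sqrt m)$ if all $\|v_j\|_\infty\le1$ \cite{Spe85}, and $K=2$ if all $\|v_j\|_1\le1$ \cite{BF81}.

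Choose the least $\ell$ with $2^\ell\ge m|\Omega|$, order $\Omega$, and draw $U$ uniformly from $(0,1)$. For each unsettled cell, list the quantiles of $q_C$ at the points $(j+U)2^{-\ell}$ for $0\le j<2^\ell$. Replace $q_C$ by the empirical distribution of this list. This is unbiased and changes each probability by at most $2^{-\ell}$. The total therefore moves by at most $m|\Omega|2^{-\ell}b\le b$.

Now halve the lists repeatedly. When they have length $2^j$, pair up the entries within each list. Associate with a pair $(\omega,\omega')$ in cell $C$ the vector $a(C,\omega)-a(C,\omega')$. Sign all of these vectors, over all cells together, so that their sum has $\ell_\infty$ norm at most $Kb$. Multiply all signs by one uniformly random sign. From each pair, keep $\omega$ if its sign is positive and $\omega'$ otherwise.

Every entry survives with probability $1/2$, so the step is unbiased. It moves the total by at most $2^{-j}Kb$. After the steps $j=\ell,\dots,1$, all cells are settled and the total has moved by at most $(K+1)b$.
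\end{proof}

\subsection{Derandomization on the Sphere}\label{app:sphere}
We maintain a function $u:X\to[0,1]$ and write $w:=u(1-u)$. A \emph{step} uses a field $g:X\to\RR^Q$ with $\|g(x)\|_2\le1$, which may depend on the past. It picks a uniform coordinate $c\in\{1,\dots,Q\}$ and a uniform sign, sets $\xi:=\pm g_c$, and replaces $u$ by $u+w\xi$. A \emph{round} consists of $Q$ steps. Since $|\xi|\le1$, each $u(x)$ is a martingale in $[0,1]$.

\begin{lemma}\label{lem:walk}
\begin{enumerate}
\item[(i)] In one step, the conditional expectation of the new value of $\sqrt{w(x)}$ is at most $\big(1-\frac{\|g(x)\|^2}{8Q}\big)\sqrt{w(x)}$.
\item[(ii)] Suppose every field in a round has $\|g(x)-g(x')\|\le\delta$. Index the round by $t=0,\dots,Q$. Conditionally on its start,
\[
\E|u_Q(x)-u_Q(x')|\le|u_0(x)-u_0(x')|+4\delta\,w_0(x).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $x$ and $c$, and put $z=g_c(x)$. The step multiplies $w$ by one of
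\[
b_\pm=(1\pm(1-u)z)(1\mp uz)=1\pm(1-2u)z-wz^2\ge0 .
\]
We have $b_+b_-=(1-(1-u)^2z^2)(1-u^2z^2)$. The arithmetic--geometric mean inequality gives $\sqrt{b_+b_-}\le1-(\frac12-w)z^2$. Hence
\[
\Big(\frac{\sqrt{b_+}+\sqrt{b_-}}2\Big)^2=\frac{1-wz^2+\sqrt{b_+b_-}}2\le1-\frac{z^2}4\le\Big(1-\frac{z^2}8\Big)^2 .
\]
Take square roots and average over $c$.

(ii) The difference $\Delta_t:=u_t(x)-u_t(x')$ satisfies
\[
\Delta_{t+1}=H_t\Delta_t+w_t(x)\big(\xi_t(x)-\xi_t(x')\big),
\qquad
H_t:=1+\big(1-u_t(x)-u_t(x')\big)\xi_t(x').
\]
Each $H_t$ is nonnegative with conditional mean $1$. So $S_t:=\Delta_0\prod_{t'<t}H_{t'}$ has $\E|S_t|=|\Delta_0|$. The remainder $R_t:=\Delta_t-S_t$ starts at $0$ and obeys the same recursion as $\Delta_t$. It is a martingale, and therefore
\[
\E R_{t+1}^2\le\Big(1+\frac2Q\Big)\E R_t^2+\frac{2\delta^2}Q\E w_t(x)^2 .
\]
Also $0\le w_{t+1}\le w_t(1+(1-2u_t)\xi_t)$, which gives $\E w_t(x)^2\le(1+1/Q)^tw_0(x)^2$. Unrolling the recursion yields $\E R_Q^2\le2e^2\delta^2w_0(x)^2$. Thus $\E|R_Q|\le4\delta w_0(x)$.
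\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
We recall some standard facts. The spherical harmonics of degree $\ell\ge1$ form a space of dimension $D_\ell\ge\binom{n+\ell-2}{\ell}$, with Laplace eigenvalue $\ell(\ell+n-2)$. List an orthonormal basis and divide by $\sqrt{D_\ell}$ to get a map $\phi_\ell:\Sph\to\RR^{D_\ell}$. By rotation invariance, $\|\phi_\ell\|\equiv1$, and $\phi_\ell$ is Lipschitz in geodesic distance with constant
\[
L_\ell=\sqrt{\ell(\ell+n-2)/(n-1)}.
\]
Geodesic distance is at most $\frac\pi2d$.

Before each step, let $P$ be the orthogonal projection onto the span of the $m$ vectors $\int w\,\phi_\ell\,d\calD_i$. By this choice, and by orthonormality of the basis,
\begin{equation}\label{eq:proj}
\int w\,(I-P)\phi_\ell\,d\calD_i=0\quad\text{for all }i,
\qquad\qquad
\int\|P\phi_\ell\|^2\,d\mu\le\frac m{D_\ell}.
\end{equation}
Both constructions start at $u=f$. From the final function $u$, they output $\fhat:=\one\{u\ge U\}$ for an independent uniform $U\in(0,1]$. This is unbiased, and $\Pr[\fhat(x)\ne\fhat(x')]=\E|u(x)-u(x')|$. Write $w^{(j)}$ for the value of $w$ after $j$ rounds.

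\emph{Part (a).} In round $j=0,1,2,\dots$, use $\ell=k+j$, $Q=D_\ell$, and $g=(I-P)\phi_\ell$. By \eqref{eq:proj}, no step changes a rate. Let $\Psi_j:=\E\int\sqrt{w^{(j)}}\,d\mu$. We have $\|g\|^2=1-\|P\phi_\ell\|^2$ and $\sqrt w\le1/2$. Applying Lemma~\ref{lem:walk}(i) and \eqref{eq:proj} at each step gives
\[
\Psi_{j+1}\le e^{-1/8}\Psi_j+\frac m{16D_{k+j}} .
\]
Since $k\le n$ and $n\ge5$,
\[
\frac{D_{k+j}}{16m}\ge\prod_{i=1}^j\Big(1+\frac{n-2}{k+i}\Big)\ge\prod_{i=1}^j\Big(1+\frac3{5+i}\Big)=\frac{(j+6)(j+7)(j+8)}{336}.
\]
It follows that $\Psi_j=O((j+1)^{-3})$.

Let the final function $u$ be the pointwise limit superior of the iterates. For each $x$, the bounded martingale converges almost surely and in $L_1$. Since $\Psi_j\to0$, Fubini's theorem shows that almost surely the limit exists and lies in $\{0,1\}$ for $\mu$-almost every $x$. The groups have densities, so dominated convergence gives $\err(\fhat,\calD_i)=0$.

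By Lemma~\ref{lem:walk}(ii), the fairness bound holds with $\Lambda(x):=2\pi\sum_jL_{k+j}\E w^{(j)}(x)$. Finally, $L_{k+j}\le\sqrt{2k}\,(j+1)$ and $w\le\sqrt w$. Therefore $\E_\mu\Lambda=O(\sqrt k)\sum_j(j+1)^{-2}=O(\sqrt k)$.

\emph{Part (b).} Run $J:=\lceil n/k\rceil$ rounds with $\ell=k$, $Q=D_k+1$, and
\[
g(x):=\Big((I-P)\phi_k(x),\ \max\{\|P\phi_k(x)\|-\tfrac12,\,0\}\Big).
\]
If $z=\|P\phi_k(x)\|$, then $\|g(x)\|^2$ equals $1-z^2$ for $z\le1/2$, and $5/4-z$ otherwise. So $1/4\le\|g(x)\|^2\le1$ at every point. Also $\|g(x)-g(x')\|\le\|\phi_k(x)-\phi_k(x')\|\le\frac\pi2\sqrt{2k}\,d(x,x')$.

Lemma~\ref{lem:walk}(i) gives $\E w^{(j)}(x)\le\frac12\E\sqrt{w^{(j)}(x)}\le\frac14e^{-j/32}$ for every $x$. By Lemma~\ref{lem:walk}(ii), the loss is at most
\[
\frac\pi2\sqrt{2k}\sum_{j\ge0}e^{-j/32}\le75\sqrt k .
\]

It remains to bound the variance. A function on $\Sph$ with geodesic Lipschitz constant $L$ exceeds its mean by $y$ on a set of measure at most $e^{-(n-2)y^2/(2L^2)}$ \cite{Led01}. The function $\|P\phi_k\|$ has $L^2\le2k$, and its mean is at most $1/4$ by \eqref{eq:proj}. So the last coordinate of $g$ vanishes outside a set of measure $\epsilon_0:=e^{-(n-2)/(64k)}$.

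The rate of group $i$ is a martingale. It moves only when the last coordinate is chosen, and then by at most $M\epsilon_0/8$. That coordinate is chosen $J$ times in expectation. The final threshold adds variance at most $\E\int w^{(J)}d\calD_i$. Altogether,
\[
\E[\err(\fhat,\calD_i)^2]\le\frac{JM^2}{64}e^{-(n-2)/(32k)}+\frac14e^{-n/(32k)}\le2M^2e^{-n/(64k)} .
\]
The last inequality uses $M\ge1$, $J\le2n/k$, and $ye^{-y}\le1/e$ with $y=n/(64k)$.
\end{proof}

\subsection{Weak Derandomization Implies Optimal Accuracy}\label{app:weak}
\begin{proof}[Proof of Theorem~\ref{thm:weak}]
We build a splitter with $\eta=1/(4m)$. Given $\nu$, start with the single cell $X$ and perform $\ell:=\lceil\ln(4m)/\kappa_0\rceil$ levels of refinement. At each level, consider every cell $C$ that is neither narrow nor light, and let $\nu_C$ be $\nu$ conditioned on $C$.

If some ball $B(z,r/2)$ has $\nu_C$-mass greater than $\kappa_0$, cut off the narrow cell $C\cap B(z,R)$, with $R$ uniform in $[r/2,r]$. Otherwise the hypothesis applies to $\nu_C$. By Markov's inequality, the classifier it provides has acceptance rate in $[\frac1{10},\frac9{10}]$ under $\nu_C$ with probability at least $1-\frac{1/8}{(2/5)^2}>\frac15$. Condition on this event, and cut $C$ according to that classifier.

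In both cases, each piece that is not narrow has mass at most $(1-\kappa_0)\nu(C)$. After $\ell$ levels, all cells are narrow or light. A pair is separated with probability at most
\[
\rho(x,x'):=\ell\,\big(5\lambda_0\,d(x,x')+5\beta_0+2d(x,x')/r\big).
\]
The proof of Theorem~\ref{thm:main} applies unchanged with this splitter.
\end{proof}

\end{document}
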